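\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Deterministic Nash Equilibrium Seeking in Strongly Monotone Multi-Coalition Games: Almost Tight Round Complexity on Every Strongly Connected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly convergent Nash equilibrium (NE) seeking algorithms are available for consistency-constrained multi-coalition games. This paper asks which rate is the best possible on a given network. Each of $N$ coalitions agrees on one scalar decision, the pseudo gradient is Lipschitz and strongly monotone with condition number $\kappa$, and the $n$ agents communicate over a fixed, known, strongly connected digraph. The latency of a coalition is the longest round trip between a hub and one of its members. Let $\Lambda$ be the sum of the $\min\{N,\lceil\kappa\rceil\}$ largest latencies, for the best hub. We show that the deterministic worst-case number of rounds per digit of accuracy is $\Lambda$, up to a factor $(n\kappa)^{o(1)}$. The algorithm uses one local gradient evaluation per agent and $O(N)$ real numbers per link in each round, and its hub solves convex programs. The lower bound holds on every such network, for $\kappa\ge4$ and sufficiently high accuracy, even with unlimited messages and polynomially many local gradient evaluations per round. The quantity $\Lambda$ can be nearly as small as the square root of the usual bound, $\min\{N,\kappa\}$ times the diameter.
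\end{abstract}

\section{Introduction}
In a multi-coalition game, the agents of a network are divided into competing groups, and the members of each group minimize the sum of their costs. The game is \emph{consistency-constrained} when the members must also agree on their decision, as the branches of a firm agree on a price. A single coalition gives distributed optimization, and coalitions of size one give a game among individual players. Our goal is to determine how fast a deterministic algorithm can find the NE of a strongly monotone game of this kind on a given network.

Distributed algorithms were developed for two opposing networks in \cite{GC} and for $N$ coalitions in \cite{YHL}. Under consistency constraints, Meng and Li \cite{ML} proved linear convergence on undirected graphs with representative agents. Zhou, Lv, Wen, L\"u and Zheng \cite{Zhou}, whose model we adopt, did so for general costs on unbalanced digraphs. Recent work treats open networks \cite{Lei}. These papers analyze particular iterations with small step sizes and leave the best attainable rate undetermined.

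Matching upper and lower bounds are known for decentralized optimization \cite{Scaman} and variational inequalities \cite{Kovalev}. They are products of an iteration count and a network factor, and the lower bounds use specially chosen graphs and decisions of high dimension. A product is also optimal when the whole operator value arrives after one common delay \cite{Delay}. For our problem, the corresponding method collects the whole pseudo gradient at one agent before each step. With the extragradient method \cite{Korp} or a cutting-plane method \cite{TKE,Vaidya}, it needs about $\min\{N,\kappa\}D$ rounds per digit, where $D$ is the diameter. Local computation can improve the iteration count when the players are weakly coupled \cite{Luo}, which we do not assume.

Such a method waits for the slowest coalition at every step. That coalition controls only one number, so one may hope to consult it only a few times. The difficulty is to do so without multiplying the work of the others. If the slow variables are placed in an outer loop, the inner problem is solved anew at every outer step, and the costs multiply already for two blocks \cite{Gladin}. A network can have many latency scales, and at the intermediate scales there are too few steps to make use of the condition number.

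The contributions are as follows. (i) A cutting-plane method is designed in which every coordinate of a cut may arrive with its own delay, and the delays add. It finds the NE in $\Lambda(\kappa N)^{o(1)}$ rounds per digit, where $\Lambda$ is the sum of the $\min\{N,\lceil\kappa\rceil\}$ largest coalition latencies. (ii) For \emph{every} strongly connected digraph, every division into coalitions and every $\kappa\ge4$, no deterministic algorithm with polynomially many local gradient evaluations per round improves on $\Lambda$ by more than a polylogarithmic factor at high accuracy. (iii) The two results identify, up to a subpolynomial factor, the networks on which waiting for everyone is optimal, and show that on others it loses an almost quadratic amount.

The potential function of the algorithm is a weighted, smoothed relative of the inscribed ellipsoid and volumetric potentials \cite{TKE,Vaidya}. Using an extragradient point to generate a cut follows \cite{SS}. The lower bound borrows random hidden directions from parallel complexity \cite{Nem}, the splitting of a chain between distant agents from \cite{AS,Scaman}, and region growing from \cite{LR}.

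Section \ref{sec.problem} formulates the problem. Section \ref{sec.alg} presents the algorithm, Section \ref{sec.conv} analyzes it, and Section \ref{sec.lower} proves the lower bound. Section \ref{sec.disc} discusses special cases and limitations, and Section \ref{sec.concl} concludes. The lemmas are proved in the appendix.

\textbf{Notation}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb B(z,r)$ the open ball with center $z$ and radius $r$. The letters $C,C',C_0$ denote positive absolute constants.

\section{Problem Formulation}\label{sec.problem}
Coalition $i\in\{1,\dots,N\}$ has the agent set $\mathcal V_i=\{i1,\dots,in_i\}$, and $n=\sum_in_i\ge2$. We write $a,b$ for generic agents. They are the nodes of a digraph $\mathcal G$, in which $\dist(a,b)$ is the length of a shortest path from $a$ to $b$ and $D=\max_{a,b}\dist(a,b)$.

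\begin{assumption}\label{as.graph}
The graph $\mathcal G$ is strongly connected.
\end{assumption}

The subgraphs of the coalitions need not be connected. Agent $a$ has a state $x_a\in\R$ and a cost $f_a:\R^n\to\R$. Let $x_{\mathcal V_i}$ collect the states in coalition $i$. For $y\in\R^N$, let $x(y)$ be the profile in which each member of coalition $i$ has state $y_i$.

\begin{definition}
A vector $y^*\in\R^N$ is an NE if, for each $i$, the number $y_i^*$ minimizes $\sum_{a\in\mathcal V_i}f_a(x(y_i,y^*_{-i}))$ over $y_i$.
\end{definition}

The pseudo gradient $Q:\R^N\to\R^N$ has the components
\begin{equation}\label{eq.Q}
Q_i(y)=\sum_{a\in\mathcal V_i}\mathbf 1\tp\frac{\partial f_a}{\partial x_{\mathcal V_i}}(x(y)).
\end{equation}

\begin{assumption}\label{as.cost}
Each $f_a$ is convex and $C^2$, and its gradient is Lipschitz with some finite constant.
\end{assumption}

\begin{assumption}\label{as.Q}
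The map $Q$ is $L$-Lipschitz, it satisfies $\ip{Q(y)-Q(y')}{y-y'}\ge l\|y-y'\|^2$ for all $y,y'$ with $l>0$, and its zero has norm at most $R$.
\end{assumption}

These are the cost assumptions of \cite{Zhou}, with names given to $L$ and $R$. The unique NE $y^*$ is the zero of $Q$. Put $\kappa=L/l$.

An algorithm may depend on $\mathcal G$, the coalitions and $l,L,R$. It is deterministic and runs in synchronous rounds. In a round, agent $a\in\mathcal V_i$ evaluates $\partial f_a/\partial x_{\mathcal V_i}$ at up to $M$ adaptively chosen points, updates its state, and sends messages to its out-neighbors. They arrive at the start of the next round. Messages, memory and local computation are unrestricted. The algorithm of \cite{Zhou} has this form with $M=1$. Let $\mathcal T(\varepsilon)$ be the least number of rounds after which some algorithm guarantees
\begin{equation}\label{eq.goal}
\sum_{i=1}^N\max_{a\in\mathcal V_i}(x_a-y_i^*)^2\le\varepsilon^2
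\end{equation}
for all costs satisfying Assumptions \ref{as.cost} and \ref{as.Q}.

\begin{definition}
The latency of coalition $i$ from an agent $h$ is
\[
d_i(h)=\max\Big\{1,\ \max_{a\in\mathcal V_i}[\dist(h,a)+\dist(a,h)]\Big\}.
\]
Sort the latencies as $d_{(1)}(h)\ge\dots\ge d_{(N)}(h)$ and set
\[
K=\min\{N,\lceil\kappa\rceil\},\qquad \Lambda=\min_h\sum_{k=1}^Kd_{(k)}(h).
\]
\end{definition}

The triangle inequality gives $\max\{K,D/2\}\le\Lambda\le2KD$.

\section{Distributed Discrete-Time NE Seeking Algorithm}\label{sec.alg}
Fix an agent $h$ attaining $\Lambda$, called the hub, and write $d_i=d_i(h)$. To \emph{announce} a point $y$ in round $k$, the hub sends it down a shortest-path out-tree. Each agent evaluates its term of (\ref{eq.Q}) on receipt. The terms are added along a shortest-path in-tree, where agent $b$ forwards the partial sum for coalition $i$, if it has one, in round $k+d_i-\dist(b,h)$. Thus the hub knows $Q_i(y)$ at the start of round $k+d_i$. At most one point will be announced per round. Each round therefore needs one evaluation per agent and $O(N)$ numbers per link.

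The algorithm runs in epochs, each of which halves the radius of a ball known to contain $y^*$. By translating and rescaling $y$ and rescaling $Q$, we may assume within an epoch that
\[
L=1,\qquad l=1/\kappa,\qquad\|y^*\|\le1.
\]
With a constant $C_0$ fixed in Section \ref{sec.conv}, set
\begin{align*}
Z&=16\kappa N,& p&=\lceil C_0\ln Z\rceil,\\
\Gamma&=2\cdot10^5p^3,& B&=\big\lceil e^{\sqrt{\ln(2K)\ln\Gamma}}\big\rceil,\\
J&=\lceil\log_BK\rceil,& d&=\lceil\Lambda/K\rceil,\\
\Delta_j&=B^j\Gamma^{-j-1},& V&=200pBK,\\
\mu&=256K,&\eta&=1/(128\kappa).
\end{align*}

The \emph{level} of coalition $i$ is the least integer $j\ge0$ with $d_i\le dB^j$. It is at most $J$, since $d_i\le\Lambda\le dK$. The \emph{weight} of a coalition of level $j$ is $w_i=B^j$. A coalition of positive level has $d_i>d\ge d_{(K)}$ and $w_i<Bd_i/d$. Hence
\begin{equation}\label{eq.weights}
\sum_{i\text{ of positive level}}w_i\le B\Lambda/d\le BK .
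\end{equation}
Number the coalitions in order of decreasing level. Let $\mathcal H_j$ be the space of vectors supported on the levels $0,\dots,j$, and let $\Pi_j$ be the orthogonal projection onto it. Every lower triangular matrix maps $\mathcal H_j$ into itself.

The hub maintains an ellipsoid, described by a center $c\in\R^N$ and a lower triangular matrix $E$ with positive diagonal. It also stores \emph{cuts}. Cut $t$ has a base point $c_t$, a normal $g_t=Q(z_t)$ for an announced point $z_t$, and a \emph{depth} $j_t$, meaning that $\Pi_{j_t}g_t$ has arrived. Define
\[
s_t=\ip{g_t}{c_t-c},\qquad q_t=\Pi_{j_t}E\tp g_t,
\]
and the penalty
\[
\varphi(s,q)=r^ps^{2-p},\qquad r=(\|q\|^2+\eta^2)^{1/2},
\]
with $\varphi=+\infty$ for $s\le0$. The potential is
\begin{align*}
\Psi(c,E)&=\Psi_0(c,E)+\sum_t\varphi(s_t,q_t),\\
\Psi_0(c,E)&=\frac\mu2\big(\|c\|^2+\|E\|_F^2\big)-\sum_i\frac{w_i}{2}\Big(1+\ln\frac{\mu E_{ii}^2}{w_i}\Big).
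\end{align*}
The minimum of $\Psi_0$ is $0$.

A \emph{$j$-program} minimizes $\Psi$ over $E$ and $c\in\mathcal F$, where $\mathcal F$ is a translate of $\mathcal H_j$ and every cut satisfies $j_t\ge j$ and $\mathcal F-c_t\subseteq\mathcal H_{j_t}$. Then $s_t$ and $q_t$ depend only on $\Pi_{j_t}g_t$, so the hub knows the program. By Lemma \ref{lem.pen}, it is strongly convex. If its value is finite, it has a unique minimizer, near which $\Psi$ is smooth.

The procedure $\textsc{Block}(j)$ in Algorithm \ref{alg} turns a $j$-program into a $j$-program with additional cuts of depth $j$.

\begin{algorithm}
\caption{One epoch, run by the hub}\label{alg}
Start from the $J$-program without cuts. Call $\textsc{Block}(J)$ until the value exceeds $V$, at most $\lfloor V/\Delta_J\rfloor+1$ times. Return any point of
\[
S=\{y:\|y\|\le1,\ \kappa\ip{g_t}{z_t-y}\ge\|z_t-y\|^2\ \ \forall t\}.
\]
$\textsc{Block}(0)$. Let $(c,E)$ be the current minimizer.
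\begin{enumerate}
\item Announce $c$ and wait $d$ rounds.
\item Announce $z=c-\frac12\Pi_0Q(c)$ and wait $d$ rounds.
\item Add a cut of depth $0$ with $c_t=c$ and $z_t=z$.
\end{enumerate}
$\textsc{Block}(j)$, $j\ge1$. Let $(c,E)$ be the current minimizer and $v$ the current value.
\begin{enumerate}
\item Replace $\mathcal F$ by $c+\mathcal H_{j-1}$.
\item Call $\textsc{Block}(j-1)$ until the value is at least $v+B\Delta_{j-1}$, at most $B$ times.
\item Wait $dB^j$ rounds. Raise the depth of the cuts made in step 2 to $j$, and restore $\mathcal F$.
\end{enumerate}
\end{algorithm}

After the last epoch the hub broadcasts the returned point, and each agent adopts the coordinate of its coalition.

\begin{remark}
The slow coordinates of the center are frozen while their gradients are in transit. The fast cuts made in the meantime are completed when those gradients arrive, and are kept. Releasing the slow coordinates could undo the progress made by these cuts. The weights $w_i$ prevent this by making the slow coordinates expensive to move. The penalty is chosen homogeneous of degree two so that it also has curvature when $s$ and $r$ change in the same proportion.
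\end{remark}

\section{Convergence Analysis}\label{sec.conv}
\subsection{Choice of the exponent}
Call a quantity \emph{moderate} if it is at most $(pZ)^C$, with $C$ independent of $C_0$. The definitions give
\begin{equation}\label{eq.par}
2\le B\le2\sqrt{2K\Gamma},\quad B^J\le BK,\quad\Gamma^J\le\Gamma B .
\end{equation}
Thus $V$, $\mu$, $1/\eta$, $w_i$, $\Delta_j$ and $1/\Delta_j$ are moderate. So is the number of cuts in an epoch, which is at most $B^J(V/\Delta_J+1)$. By the stopping rules, every call starts with a value of at most $V+\sum_{j=1}^JB\Delta_{j-1}\le2V$. Hence $\mu\|c_t\|^2\le4V$, and
\[
\|g_t\|\le\|z_t-y^*\|\le\tfrac32\|c_t-y^*\|
\]
is moderate as well. We take $C_0$ so large that $2^p$ exceeds each of the finitely many moderate bounds that occur in the proofs.

\subsection{Convergence rate}
\begin{theorem}\label{th.upper}
Suppose that Assumptions \ref{as.graph}--\ref{as.Q} hold and $0<\varepsilon<R$. With one evaluation per agent and $O(N)$ real numbers per link in each round, the algorithm achieves (\ref{eq.goal}) within
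\[
\Lambda\,e^{C\sqrt{\ln Z\ln\ln Z}}\,\lceil\log_2(R/\varepsilon)\rceil
\]
rounds, where $Z=16\kappa N$.
\end{theorem}

\begin{proof}
We write $u_j$ and $X_{jj}$ for the level-$j$ blocks of a vector $u$ and a matrix $X$, and put
\begin{equation}\label{eq.theta}
\theta_j=22(p\Delta_j/B^j)^{1/2}\le1/(16p).
\end{equation}

\emph{Step 1: each call of $\textsc{Block}(j)$ raises the value by at least $\Delta_j$.} We use induction on $j$. Let $\Psi$ be the objective before the call, with value $v\le2V$ and minimizer $(c,E)$. Let $\Psi^+\ge\Psi$ be the objective after the call, and suppose that its value is below $v+\Delta_j$. Write its minimizer as
\[
(c',E')=(c+Eu,\ E(I+X)),
\]
where $u\in\mathcal H_j$ and $X$ is lower triangular. Lemma \ref{lem.stab}(i), applied to $\Psi$, gives $\|u_j\|\le\theta_j$ and $\|X_{jj}\|\le\theta_j$.

Let $j=0$, let $g$ be the new normal, and put $q=\Pi_0E\tp g$. At $(c',E')$ the new cut has
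\[
s=-\ip qu\le\theta_0\|q\|,\quad r\ge\|(I+X_{00}\tp)q\|\ge(1-\theta_0)\|q\|.
\]
So $r\ge2s$, and its penalty is at least $\eta^22^{p-2}\ge1>\Delta_0$. Since $\Psi(c',E')\ge v$, this is a contradiction.

Let $j\ge1$, and let $\Psi^-$ be the objective at the end of step 2 of the call. Step 1 of the call does not change the value. By induction, therefore, the minimum of $\Psi^-$ with center in $c+\mathcal H_{j-1}$ is at least $v+B\Delta_{j-1}=v+\Gamma\Delta_j$. Let $u'$ be supported on level $j$ and equal there to $-(I+X_{jj})^{-1}u_j$. Then $\|u'\|\le2\theta_j\le1/(8p)$, and
\[
c''=c'+E'u'=c+E\big(u+(I+X)u'\big)\in c+\mathcal H_{j-1}.
\]
Lowering the depth of a cut cannot increase its penalty. Lemma \ref{lem.stab}(ii), applied to $\Psi^+$, therefore gives
\begin{align*}
\Psi^-(c'',E')&\le\Psi^+(c'',E')\le v+\Delta_j+16pB^j\theta_j^2\\
&=v+(1+7744p^2)\Delta_j<v+\Gamma\Delta_j,
\end{align*}
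again a contradiction. In particular, the epoch ends with a $J$-program of value greater than $V$.

\emph{Step 2: the returned point is within $1/2$ of $y^*$.} Strong monotonicity gives $y^*\in S$, so it suffices to show that $S$ has diameter at most $1/2$. Otherwise take two points of $S$ at distance more than $1/2$, and let $m$ be their midpoint. Averaging their constraints and using the parallelogram law gives
\[
\ip{g_t}{z_t-m}\ge1/(16\kappa)\quad\text{for all }t.
\]
Put $\bar g=\Pi_0Q(c_t)$. Lipschitz continuity gives $\|\Pi_0g_t-\bar g\|\le\|\bar g\|/2$, and squaring yields $\ip{\Pi_0g_t}{\bar g}\ge\|\Pi_0g_t\|^2/2$. As $c_t-z_t=\bar g/2$, the slacks at the center $m$ satisfy
\begin{equation}\label{eq.margin}
s_t\ge\frac1{16\kappa}+\frac{\|\Pi_0g_t\|^2}4\ge\max\Big\{8\eta,\frac{\|\Pi_0g_t\|}{4\sqrt\kappa}\Big\}.
\end{equation}

Choose $E$ diagonal. If $K\ge\kappa$, set $E_{ii}=\mu^{-1/2}\le1/(16\sqrt\kappa)$ on level $0$; these entries contribute nothing to $\Psi_0$. Set all remaining diagonal entries to $2^{-p}$. Each of these contributes at most $pw_i$. Their total weight is at most $2BK$, by (\ref{eq.weights}) and because $K=N$ when $K<\kappa$. Thus $\Psi_0(m,E)\le128K+2pBK$.

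By (\ref{eq.margin}) and $2^{-p}\|g_t\|\le\eta$, we have $r_t\le2\eta+s_t/4\le s_t/2$. The penalties therefore sum to at most $2^{-p}\sum_ts_t^2\le1$. So $\Psi(m,E)\le V$, which contradicts Step 1.

\emph{Step 3: number of rounds.} By induction, $\textsc{Block}(j)$ takes at most $(j+2)dB^j$ rounds. By (\ref{eq.par}) and $d\le2\Lambda/K$, an epoch takes at most
\[
(J+2)d\big(\Gamma^{J+1}V+B^J\big)\le402(J+2)p\Gamma^2B^2\Lambda
\]
rounds. Here $J$, $p$ and $\Gamma$ are polylogarithmic in $Z$, and $\ln B=O(\sqrt{\ln Z\ln\ln Z})$. We run $\lceil\log_2(R/\varepsilon)\rceil$ epochs, and the final broadcast takes at most $\Lambda+1$ rounds.
\end{proof}

\section{Lower Bound on Every Network}\label{sec.lower}
The hard game is built in stages, each of which hides the NE in a smaller ball. Fix a set $\mathcal S$ of \emph{active} agents, and let $e(a)\in\R^N$ be the coordinate vector of the coalition of $a$. For a map $G:\R^N\to\R^{\mathcal S}$, write $\bar G=\sum_{a\in\mathcal S}G_a\,e(a)$. A \emph{protocol} is a deterministic algorithm on $\mathcal G$ in which each active agent $a$ evaluates $G_a$ at up to $M$ points per round. Its \emph{visited points} are the queried points together with one output point, which may be any function of the answers.

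\begin{definition}
The set $\mathcal S$ admits a $(\tau,\gamma,\rho)$-stage if the following holds. For each protocol of $\tau$ rounds there are a $\gamma$-Lipschitz map $G$ vanishing outside $\mathbb B(0,1)$ and a ball $\mathbb B(z,\rho)\subseteq\mathbb B(0,1)$ such that $G$ is constant on this ball, $\bar G(z)=z$, and the run with $G$ visits no point of the ball.
\end{definition}

\begin{theorem}\label{th.lower}
Suppose that Assumption \ref{as.graph} holds and $\kappa\ge4$. Put $\lambda=\ln(4nM)$. If $0<\varepsilon\le Re^{-C\lambda}$, then deterministic algorithms need
\[
\mathcal T(\varepsilon)\ge\frac{\Lambda}{C\lambda^4}\ln\frac R\varepsilon
\]
rounds on the games satisfying Assumptions \ref{as.cost} and \ref{as.Q}.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem.graph}. In its first case use Lemma \ref{lem.pair}. In its second case use Lemma \ref{lem.chain}, with $T$ the largest even integer not exceeding $k/(48\lambda)$. Then $T\ge k/(96\lambda)\ge2$, and $18T\le\kappa$ because $k\le K/10$. In either case some set $\mathcal S$ admits a $(\tau,\gamma,\rho)$-stage with
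\[
\tau\ge\Lambda/(C'\lambda^3),\qquad\rho\ge e^{-C'\lambda}.
\]

We first describe how a map $H:\R^N\to\R^{\mathcal S}$ defines a game. Let $y=(x_{11},\dots,x_{N1})$ and $m_i=|\mathcal S\cap\mathcal V_i|$. For $a\in\mathcal S\cap\mathcal V_i$, set
\begin{equation}\label{eq.hard}
f_a=\frac L2\int_0^{y_i}\Big(\frac s{m_i}-H_a(s,y_{-i})\Big)ds+\beta\|y_{-i}\|^2 ,
\end{equation}
where $\beta$ is chosen below. If $m_i=0$, set $f_{i1}=Ly_i^2/4$. All other costs are zero. Then $Q(y)=\frac L2(y-\bar H(y))$. An evaluation by an active agent $a$ reveals one value of $H_a$, and the other evaluations reveal nothing. So any algorithm is a protocol, with output $(x_{11},\dots,x_{N1})$.

Start with $H=0$ and $(o,r)=(0,R)$. Suppose that after some stages $H$ is $\gamma$-Lipschitz and constant on $\mathbb B(o,r)$, that $\bar H(o)=o$, and that no visited point lies in this ball. Replace $H$ by $H+rG((\cdot-o)/r)$, where $G$ vanishes outside $\mathbb B(0,1)$. This leaves the past run unchanged, and the next $\tau$ rounds form a protocol for $G$. Choose $G$ and $z$ as in the definition of a stage. The new $H$ is $\gamma$-Lipschitz on the closed ball and on the complement of the open ball, hence everywhere. The other properties hold for the new ball $\mathbb B(o+rz,\rho r)$. After $m$ stages, the output is at distance at least $R\rho^m$ from the fixed point $o$ of $\bar H$.

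Now convolve $H$ with a narrow smooth kernel. Restore its values at $o$ and at the finitely many queried points by adding multiples of fixed smooth bumps with disjoint supports. These multiples tend to zero with the width of the kernel. We obtain a smooth, compactly supported $H$ with the same run, the same fixed point, and Lipschitz constant arbitrarily close to $\gamma$.

With Lemma \ref{lem.pair}, we make this constant at most $1/3$. Then $m_i\le2$ and $\bar H$ is $\frac12$-Lipschitz. With Lemma \ref{lem.chain}, we make it at most $1-1/(9T)$. Then $m_i\le1$ and $\bar H$ has the same constant. So $Q$ is $L$-Lipschitz and strongly monotone with constant $L/4$ or $L/(18T)$, which is at least $l$. Its zero is $o$, and $\|o\|\le R$. In both cases the integral in (\ref{eq.hard}) has a bounded Hessian whose $(i,i)$ entry is bounded below by a positive number. Hence Assumption \ref{as.cost} holds for large $\beta$, and $\beta$ affects no answer.

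An algorithm that achieves (\ref{eq.goal}) earlier can keep its states unchanged. So $\mathcal T(\varepsilon)>m\tau$ whenever $R\rho^m>\varepsilon$, and the theorem follows.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{th.lower}, with $M$ bounded by a fixed polynomial in $n\kappa$,
\[
\mathcal T(\varepsilon)=\Lambda\,(n\kappa)^{\pm o(1)}\ln(R/\varepsilon)
\]
as $n\kappa\to\infty$, uniformly over graphs, coalitions and $\varepsilon$.
\end{corollary}

\section{Discussions}\label{sec.disc}
\subsection{Distributed optimization and games among individuals}
For $N=1$, the quantity $\Lambda$ lies between $D/2$ and $2D$, so a digit costs about one traversal of the network. For individual players on a two-way ring, $\Lambda$ has the order $\min\{N,\kappa\}D$, and waiting for every player is almost optimal. In general, the bound $KD$ is almost optimal exactly when, from every hub, the mean of the $K$ largest latencies is within a subpolynomial factor of $D$. Neither the spectral gap nor the imbalance of the graph enters the formula.

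\subsection{An almost quadratic gain}
Let coalition $i$ be a two-way path of $\lceil N/i\rceil$ agents starting at $i1$. Join each $i1$ with $i\ge2$ to agent $11$ in both directions, and let $\kappa=N$. This network also meets the connectivity requirements of \cite{ML,Zhou}. The hub $11$ has $d_i\le2\lceil N/i\rceil$, so
\[
\Lambda\le2N(2+\ln N),\qquad KD\ge N(N-1).
\]
Theorem \ref{th.upper} thus gives $N^{1+o(1)}$ rounds per digit in place of $N^2$. Rounding these latencies up to only two values would raise their sum to the order $N^{3/2}$, which is why the algorithm has many levels.

\subsection{Limitations}
The algorithm uses the topology in advance, sends marginal costs of all coalitions to the hub, and solves convex programs exactly. The iteration of \cite{Zhou} has no hub and is much simpler. Our constants are large, and no practical speedup is claimed. The hard game in Theorem \ref{th.lower} depends on the algorithm and on $\varepsilon$, and the argument does not cover randomized algorithms. The number $\kappa$ refers to $Q$ alone; the Lipschitz constants in Assumption \ref{as.cost} are unrestricted in both theorems.

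\section{Conclusion}\label{sec.concl}
For strongly monotone multi-coalition games with scalar decisions on a fixed strongly connected digraph, the deterministic number of rounds per digit has been determined up to a subpolynomial factor, for $\kappa\ge4$ and polynomially many evaluations per round. It is the sum of the $\min\{N,\lceil\kappa\rceil\}$ largest coalition latencies from the best hub. It remains to reduce the gap to a polylogarithmic factor, and to attain the same rate while marginal costs stay inside their coalitions.

\appendix
\begin{lemma}\label{lem.pen}
For $p\ge3$, the function $\varphi$ is convex. Let $\mathcal D$ be the remainder of its first-order expansion at $(s,q)$ with increment $(\delta s,\delta q)$, where $s>0$ and $s+\delta s>0$. Write $\varphi=\varphi(s,q)$ and $\rho=(\delta s^2/s^2+\|\delta q\|^2/r^2)^{1/2}$.
\begin{enumerate}
\item[(i)] If $0<\zeta\le1/(4p)$ and $0\le\nu\le1$, then $\varphi\rho\nu\le\zeta\varphi\nu^2+12\mathcal D/\zeta$.
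\item[(ii)] If $\delta q=0$ and $\rho\le1/(4p)$, then $\mathcal D\le p^2\varphi\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a line in $(s,q)$, put $\alpha=\dot r/r$, $\beta=\|\dot q\|/r$ and $\gamma=\dot s/s$. Then $\ddot r/r=\beta^2-\alpha^2\ge0$, and
\begin{align*}
\ddot\varphi/\varphi={}&p(p-1)\alpha^2-2p(p-2)\alpha\gamma\\
&+(p-1)(p-2)\gamma^2+p(\beta^2-\alpha^2).
\end{align*}
The form in $(\alpha,\gamma)$ given by the first three terms has determinant $p(p-2)$ and trace $2(p-1)^2$. Its least eigenvalue is thus at least $1/3$. So $\ddot\varphi\ge\varphi(\beta^2+\gamma^2)/3$, which proves convexity.

Assume $\rho>0$, parametrize the increment by $[0,1]$, and put $\tau=\min\{1,1/(4p\rho)\}$. On $[0,\tau]$, the relative changes of $r$ and $s$ are at most $1/(4p)$. Hence $\varphi/s^2=(r/s)^p$ and $\varphi/r^2=(r/s)^{p-2}$ keep at least half their initial values, and the second derivative is at least $\varphi\rho^2/6$. The remainder at $\tau$ is then at least $\varphi\rho^2\tau^2/12$, and convexity gives
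\[
\mathcal D\ge\varphi\rho\min\{\rho,1/(4p)\}/12 .
\]
If $\rho\le\zeta\nu$, the first term on the right of (i) suffices. Otherwise the minimum above is at least $\zeta\nu$, and the second term suffices. In (ii), the second derivative is at most $p^2\varphi\rho^2(1-\frac1{4p})^{-p}\le2p^2\varphi\rho^2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem.stab}
Let $(c,E)$ minimize a $j$-program that occurs in Algorithm \ref{alg} and has value $v\le3V$.
\begin{enumerate}
\item[(i)] If $(c+Eu,E(I+X))$ is feasible with objective at most $v+\Delta_j$, then $\|u_j\|\le\theta_j$ and $\|X_{jj}\|\le\theta_j$, with $\theta_j$ as in (\ref{eq.theta}).
\item[(ii)] If $u$ is supported on level $j$ and $\|u\|\le1/(8p)$, then $\Psi(c+Eu,E)\le v+4pB^j\|u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluate $s_t,q_t,r_t$ and $\varphi_t=\varphi(s_t,q_t)$ at $(c,E)$. Put $\hat q_t=q_t/r_t$ and $W=\diag(w_i)$. The change from $E$ to $E(I+X)$ gives $\delta q_t=\Pi_{j_t}X\tp E\tp g_t$. Since $Xq_t\in\mathcal H_{j_t}$, we have $\ip{q_t}{\delta q_t}=\ip{Xq_t}{q_t}$. The derivative of $\Psi$ in the direction $X$ is therefore the trace of
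\[
X\Big(\sum_tp\varphi_t\hat q_t\hat q_t\tp+\mu E\tp E-W\Big).
\]
It vanishes for every lower triangular $X$, and the bracket is symmetric. Thus
\begin{equation}\label{eq.id}
\sum_tp\varphi_t\hat q_t\hat q_t\tp+\mu E\tp E=W .
\end{equation}
By optimality, the excess of the objective over $v$ at a feasible point equals $\mathcal D_0+\sum_t\mathcal D_t$, the sum of the first-order remainders of $\Psi_0$ and of the penalties.

(i) Here $\mathcal D_0\ge\frac\mu2(\|Eu\|^2+\|EX\|_F^2)$. Take unit vectors $e,e'$ supported on level $j$, and put $\xi=u+Xe'\in\mathcal H_j$. Then $\mu\|E\xi\|^2\le4\mathcal D_0$. Since $j_t\ge j$,
\begin{equation}\label{eq.xi}
\ip{q_t}{\xi}=\ip{g_t}{E\xi}=-\delta s_t+\ip{\delta q_t}{e'}.
\end{equation}
By (\ref{eq.id}),
\[
B^j\ip e\xi=\sum_tp\varphi_t\ip{\hat q_t}e\ip{\hat q_t}\xi+\mu\ip{Ee}{E\xi}.
\]
Put $\zeta=(12p\Delta_j/B^j)^{1/2}\le1/(4p)$. The last term is at most $\zeta\mu\|Ee\|^2+\mathcal D_0/\zeta$.

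If $s_t\le2r_t$, then (\ref{eq.xi}) gives $|\ip{\hat q_t}\xi|\le3\rho_t$, with $\rho_t$ as in Lemma \ref{lem.pen}. By Lemma \ref{lem.pen}(i), term $t$ is at most
\[
3\zeta p\varphi_t\ip{\hat q_t}e^2+36p\mathcal D_t/\zeta .
\]
If $s_t>2r_t$, then $\varphi_t\le2^{2-p}r_t^2$, so term $t$ is at most $p2^{2-p}r_t\|g_t\|\|E\xi\|$. By (\ref{eq.id}), $\|E\|$ is moderate, and hence so is $r_t$. These terms therefore sum to $2^{-p}$ times a moderate quantity, which is at most $(p\Delta_jB^j)^{1/2}$.

Adding the estimates and using (\ref{eq.id}) again,
\[
B^j\ip e\xi\le3\zeta B^j+\frac{36p\Delta_j}\zeta+(p\Delta_jB^j)^{1/2}\le B^j\theta_j,
\]
because $6\sqrt{12}+1<22$. Changing the signs of $e$ and $e'$ gives $|\ip eu|+|\ip e{Xe'}|\le\theta_j$, which proves (i).

(ii) From $\eta^2(r_t/s_t)^{p-2}\le\varphi_t\le3V$ we get $r_t\le2s_t$. So $|\delta s_t|/s_t\le2|\ip{\hat q_t}u|\le1/(4p)$. By Lemma \ref{lem.pen}(ii) and (\ref{eq.id}), the excess is at most
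\[
\sum_t4p^2\varphi_t\ip{\hat q_t}u^2+\frac\mu2\|Eu\|^2\le4p\,u\tp Wu=4pB^j\|u\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.graph}
Let $\lambda=\ln(4nM)$. At least one of the following holds.
\begin{enumerate}
\item[(i)] $D\ge\Lambda/(C\lambda^2)$.
\item[(ii)] There are sets $\mathcal A,\mathcal B$ of $k$ agents each, from $2k$ distinct coalitions, such that $199\lambda\le k\le K/10$ and $k\dist(a,b)\ge\Lambda/(C\lambda^2)$ for all $a\in\mathcal A$, $b\in\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $N<10$, then (i) follows from $\Lambda\le2KD$. Otherwise put $k_0=\lfloor N/10\rfloor$ and $m=\lceil\log_2N\rceil$. For $1\le k\le k_0$, let $\delta_k$ be the largest value of $\min_{a\in\mathcal A,b\in\mathcal B}\dist(a,b)$ over pairs of $k$-sets from $2k$ distinct coalitions. It is nonincreasing in $k$. Put $\delta=\delta_{k_0}$, and call $11,\dots,N1$ the first agents.

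We claim that some agent $h$ reaches $2k_0$ first agents within distance $m\delta$, and is reached from $2k_0$ first agents within that distance. Suppose not. Reversing all edges if necessary, we find a set $\mathcal U$ of at least $N/2$ first agents, each of which reaches fewer than $2k_0$ first agents within distance $m\delta$.

Pick $a\in\mathcal U$, and let $\mathcal U_s$ be the part of $\mathcal U$ within distance $s\delta$ from $a$. Since $|\mathcal U_m|\le2^m$, some $s<m$ has $|\mathcal U_{s+1}|\le2|\mathcal U_s|$. Add $\mathcal U_s$ to an initially empty set $\mathcal A$, delete $\mathcal U_{s+1}$ from $\mathcal U$, and repeat until $|\mathcal A|\ge k_0$. Fewer than $2k_0$ agents are deleted before the last step, and fewer than $2k_0$ in it. So at least $N/2-4k_0\ge k_0$ remain. Each is at distance more than $\delta$ from every agent of $\mathcal A$. This contradicts the definition of $\delta$ and proves the claim.

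For $k\le k_0$, fewer than $k$ coalitions have a member at distance more than $m\delta+\delta_k$ from $h$. Otherwise $k$ such members from distinct coalitions, together with $k$ first agents of other coalitions within distance $m\delta$ from $h$, would contradict the definition of $\delta_k$. The same holds for distances to $h$. Therefore
\begin{equation}\label{eq.sep}
d_{(2k-1)}(h)\le2(m+1)\delta_k .
\end{equation}
Since $\sum_{j\le K}d_{(j)}(h)\ge\Lambda$, some $j\le K$ has $jd_{(j)}(h)\ge\Lambda/(1+\ln K)$. If $j\le2000\lambda$, then $d_{(j)}(h)\le2D$ gives (i). Otherwise take $k=\lfloor j/10\rfloor$. As $2k-1\le j$, (\ref{eq.sep}) gives (ii).
\end{proof}

\begin{lemma}\label{lem.pair}
If $\dist(a,b)=D$, then $\{a,b\}$ admits a $(D,\frac14,r^2)$-stage with $r=1/(40nM)$.
\end{lemma}

\begin{proof}
At most $2nM$ points are visited. Let $\chi(y)=\min\{1,\max\{0,2-2\|y\|\}\}$. Answer all queries of $b$ by $0$. This determines those queries, since no answer given to $a$ affects $b$ within $D$ rounds. Balls of radius $r$ around them cover a length of at most $1/10$ on any line. So some $z'=s\,e(a)$ with $0\le s\le1/8$ is at distance at least $r$ from all of them.

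Put $G_a=s\chi$. This determines all the other visited points. By the same counting, some $z=z'+s'e(b)$ with $0\le s'\le r/8$ is at distance at least $r^2$ from every visited point. Put $G_b=s'\chi((\cdot-z')/r)$, which vanishes at the queries of $b$. The two components are $\frac14$-Lipschitz and vary on disjoint sets, so $G$ is $\frac14$-Lipschitz. On $\mathbb B(z,r^2)$ they equal $s$ and $s'$, so $\bar G=z$ there.
\end{proof}

The last lemma uses Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

\begin{lemma}\label{lem.chain}
Let $\mathcal A,\mathcal B$ be sets of $k$ agents each, from $2k$ distinct coalitions, and let $\delta=\min_{a\in\mathcal A,b\in\mathcal B}\dist(a,b)$. If $T$ is even and $2\le T\le k/(48\lambda)$, then $\mathcal A\cup\mathcal B$ admits a $\big(\frac{T\delta}2,1-\frac1{8T},\frac1{544T^3}\big)$-stage.
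\end{lemma}

\begin{proof}
We work in a ball of radius $17T^2$ and rescale at the end. As the coalitions are distinct, we identify $G$ with $\bar G$. Let $\chi(y)$ equal $1$ for $\|y\|\le T$, vanish for $\|y\|\ge17T^2$, and be linear in $\|y\|$ in between.

Draw $v_1,\dots,v_T\in\R^N$ successively. Each $v_t$ is a uniform unit vector orthogonal to its predecessors. It is supported on the coalitions of $\mathcal A$ for odd $t$ and on those of $\mathcal B$ for even $t$. Let $U=[v_1,\dots,v_T]$. Let $\mathbf 1_t\in\R^T$ have ones in its first $t$ entries and zeros elsewhere. Put $z=U\mathbf 1_T$ and $\varrho=(1-\frac1{2T})^{1/2}$.

\emph{The answers.} Divide the rounds into $T/2$ phases of length $\delta$. Batch $2j-1$ consists of the queries of $\mathcal B$ in phase $j$, and batch $2j$ of the queries of $\mathcal A$ in phase $j$. Append the output point to batch $T$. We process the batches in order, each one chronologically. This is legitimate because answers given to $\mathcal A$ do not affect $\mathcal B$ within the same phase.

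Each point $y$ receives a label $\omega\in\R^T$, and the querying agent receives its own coordinate of $\chi(y)U\omega$. A repeated point keeps its label. Let $(y^i,\omega^i)$ be the earlier pairs. The label of a new point $y$ in batch $t$ is the point nearest to $\mathbf 1_t$ in
\[
\{\omega:\|\omega-\omega^i\|\le\varrho\|y-y^i\|\ \ \forall i\}.
\]
The labeling stays $\varrho$-Lipschitz, so this set is nonempty by Kirszbraun's theorem. The Fritz John conditions give nonnegative weights $\pi_0,\pi_i$ of sum one, with $\pi_i>0$ only for active constraints, such that
\begin{equation}\label{eq.FJ}
\omega=\pi_0\mathbf 1_t+\sum_i\pi_i\omega^i .
\end{equation}
By induction, $\omega$ lies in the convex hull of $\mathbf 1_1,\dots,\mathbf 1_t$. Moreover, $v_t$ vanishes on the coalitions that query in batch $t$. So the points, labels and answers of batches $1,\dots,t$ are determined by $v_1,\dots,v_{t-1}$. We select the weights by a fixed rule, so that the same holds for them.

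\emph{One auxiliary point per query.} For two active constraints $i,i'$, expanding $\|\omega^i-\omega^{i'}\|^2\le\varrho^2\|y^i-y^{i'}\|^2$ around $(y,\omega)$ gives
\[
\ip{\omega^i-\omega}{\omega^{i'}-\omega}\ge\varrho^2\ip{y^i-y}{y^{i'}-y}.
\]
Summing with the weights $\pi_i\pi_{i'}$ and using (\ref{eq.FJ}), we obtain
\[
\varrho\Big\|\sum_i\pi_i(y^i-y)\Big\|\le\pi_0\|\mathbf 1_t-\omega\| .
\]
Put $\tilde y=y-\pi_0^{-1}\sum_i\pi_i(y^i-y)$ if $\pi_0>0$, and $\tilde y=y$ otherwise. In both cases $(y,\omega)$ is the $\pi$-mean of $(\tilde y,\mathbf 1_t)$ and the pairs $(y^i,\omega^i)$, and $\varrho\|\tilde y-y\|\le\|\mathbf 1_t-\omega\|$. Define
\[
\sigma(y,\omega)=\varrho^2\|y-z\|^2-\|\omega-\mathbf 1_T\|^2 .
\]
Expand the squares around the mean. The terms of the active constraints cancel, and we get
\begin{align}
&\pi_0\sigma(\tilde y,\mathbf 1_t)+\sum_i\pi_i\sigma(y^i,\omega^i)-\sigma(y,\omega)\nonumber\\
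&\qquad=\pi_0\big(\varrho^2\|\tilde y-y\|^2-\|\mathbf 1_t-\omega\|^2\big)\le0.\label{eq.sigma}
\end{align}

\emph{The choice of directions.} Let $e$ be a unit vector parallel to $\tilde y-U\mathbf 1_{t-1}$, or a fixed unit vector if this difference is zero. It is determined by $v_1,\dots,v_{t-1}$. Put $\bar v=v_t+\dots+v_T$. Then $\|\tilde y-z\|^2\ge T-t+1-\ip e{\bar v}^2$ and $\|\mathbf 1_t-\mathbf 1_T\|^2=T-t$, so
\[
\sigma(\tilde y,\mathbf 1_t)\ge\tfrac12-\ip e{\bar v}^2 .
\]
Given its predecessors, each $v_s$ is uniform on the unit sphere of a space of dimension at least $k/2$. For $s\ge t$, comparing even moments with those of a Gaussian variable bounds the conditional mean of $\exp(\theta\ip e{v_s})$ by $\exp(\theta^2/k)$ for all real $\theta$. The Chernoff bound yields
\[
\Pr\{|\ip e{\bar v}|>\tfrac12\}\le2\exp(-k/(16T))\le2\exp(-3\lambda).
\]
There are at most $kMT\delta+1\le n^3M$ positions in the batches, and $2n^3M\exp(-3\lambda)<1$. So for some outcome, every auxiliary point has $\sigma(\tilde y,\mathbf 1_t)\ge1/4$. Fix this outcome. By (\ref{eq.sigma}) and induction, every visited point has $\sigma(y,\omega)\ge1/4$.

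\emph{The map.} Consequently, the visited points are at distance at least $1/2$ from $z$, and the labeling stays $\varrho$-Lipschitz when $z$ is labeled $\mathbf 1_T$. Extend it by Kirszbraun's theorem and project the values onto the closed ball of radius $\sqrt T$. Call the result $\Omega$.

Let $\psi$ be the radial map about $z$ that sends $\mathbb B(z,\frac1{32T})$ to $z$, is the identity outside $\mathbb B(z,\frac12)$, and is linear in the radius in between. Its Lipschitz constant is $(1-\frac1{16T})^{-1}$. The map $G(y)=\chi(y)U\Omega(\psi(y))$ reproduces all the answers and equals $z$ on $\mathbb B(z,\frac1{32T})$. Its Lipschitz constant is at most
\[
\frac{1-1/(4T)}{1-1/(16T)}+\frac{\sqrt T}{16T^2}\le1-\frac1{8T}.
\]
Dividing arguments and values by $17T^2$ completes the proof.
\end{proof}

\end{document}
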